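# Learning Concatenations of Reversible and Locally Testable Languages: Two Factors versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far $k$-reversible languages can be concatenated, with one another and with locally testable languages, before identifiability in the limit from positive data is lost. A *block* is either a $k$-reversible language or a concatenation of any number of non-null locally testable languages of order at most $k$. We first show that, for each fixed $k$, concatenations of two blocks are identifiable, with no parsability or unambiguity assumption. For $k\ge 2$ and alphabets of at least nine letters, this is the exact limit: every arrangement of three or more blocks, no two locally testable blocks being adjacent, gives a class that is not identifiable. We then find the same threshold for recognition. It is decidable whether a regular language is a concatenation of two $k$-reversible languages. For each $k\ge1$, the question is undecidable for three factors, and for an unbounded number of factors, when the alphabet is part of the input. If $k$ is unrestricted, these two questions are undecidable over a binary alphabet.

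## 1 Introduction

In Gold's model of identification in the limit, positive examples alone do not suffice to learn the regular languages [Gol67]. Two basic subclasses for which they do suffice are the $k$-testable languages [MP71] and the $k$-reversible languages [Ang82]. Angluin suggested that a combined treatment of noncounting and reversible languages could shed light on which subclasses are learnable.

Kobayashi and Yokomori [KY94] pursued this suggestion through concatenation. They proved that concatenations of non-null locally testable languages of bounded order are identifiable. They also proved that *locally parsable* concatenations of strictly locally testable languages are reversible. Their first result, like the earlier one in [MS93], rests on finite elasticity [Wri89]. Reversible languages lack this property, so these results do not allow even one arbitrary reversible factor. Later work placed locality and reversibility in common hierarchies [HKY98, Fer03], and treated approximation by reversible languages [KY97a] and their subspaces and homomorphic images [KY97b]. We know of no earlier result on learning concatenations of arbitrary $k$-reversible languages.

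This paper admits both kinds of factors. Section 2 defines the classes and gives examples. Section 3 proves the main tool: two possibly infinite-state reversible languages whose concatenation covers a regular language can be cut down to finite-state ones. Section 4 deduces that two blocks are always learnable and that, for $k\ge2$ and at least nine letters, no longer arrangement is.

Section 5 asks whether a given regular language is a concatenation of reversible languages. For factors taken from a given *finite* family of regular languages, the corresponding question is decidable [Has83]. For $k$-reversible factors we show that it is decidable with two factors, and undecidable with three or more when $k\ge1$ and the alphabet is part of the input.

## 2 Concatenations of Reversible and Locally Testable Languages

Let $\Sigma$ be a finite alphabet and $\lambda$ the null string. A language is *non-null* if it does not contain $\lambda$. We write $u^{-1}X=\{v\mid uv\in X\}$ and $Xv^{-1}=\{u\mid uv\in X\}$. For a class $\mathcal C$, we denote by $\mathcal C^n$ the class of concatenations of $n$ members of $\mathcal C$, and we put $Con(\mathcal C)=\bigcup_{n\ge1}\mathcal C^n$.

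A language $X$, regular or not, is *$k$-reversible* if $u_1vw,\ u_2vw,\ u_1vx\in X$ and $|v|=k$ imply $u_2vx\in X$. Each of the following conditions is equivalent to this.

- If $u$ and $u'$ end with the same $k$ letters, then $u^{-1}X$ and $u'^{-1}X$ are equal or disjoint.
- If $v$ and $v'$ begin with the same $k$ letters, then $Xv^{-1}$ and $Xv'^{-1}$ are equal or disjoint.

Thus the notion is invariant under reversal. $Rev(k)$ is the class of nonempty *regular* $k$-reversible languages, and $Rev=\bigcup_k Rev(k)$. Non-regular reversible languages will serve only as a tool. We use the following facts.

**Lemma 1** [Ang82]

**(1)** $Rev(k)\subseteq Rev(k+1)$.

**(2)** A finite automaton with one initial state and one final state that is deterministic in both directions accepts a 0-reversible language.

**(3)** Each $X\in Rev(k)$ has a finite subset $S$ such that every member of $Rev(k)$ containing $S$ contains $X$.

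A language is *$k$-testable* if the membership of a string of length at least $k$ depends only on its prefix, its suffix and its set of interior substrings of length $k$. As in [KY94], $CLT^{\le k}$ consists of the concatenations of non-null languages, each $j$-testable for some $1\le j\le k$. There are finitely many such factors over $\Sigma$, and a concatenation containing $w$ uses at most $|w|$ of them. Hence *each string belongs to only finitely many members of $CLT^{\le k}$.*

A *pattern* is a string $\pi=\pi_1\cdots\pi_n$ over $\{R,T\}$, with $n\ge1$. The class $\mathcal C_k(\pi)$ consists of the nonempty languages $L_1\cdots L_n$, where $L_i\in Rev(k)$ if $\pi_i=R$, and $L_i\in CLT^{\le k}\cup\{\{\lambda\}\}$ if $\pi_i=T$. Deleting letters from a pattern gives a subclass. Replacing $TT$ by $T$ leaves the class unchanged, and we call a pattern *reduced* if it does not contain $TT$.

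**Example 1** The 0-reversible languages $\{a^iba^i\mid 1\le i\le n\}$ form an infinite ascending chain, so $Rev(0)$ has infinite elasticity. The language $a^+\cdot(c+ca^*c)$ is in $\mathcal C_2(RR)$, but not in $Rev$ [KY94, Example 3]. □

We shall often use barred copies of letters. The *mirror image* $\bar w$ is obtained by reversing $w$ and exchanging barred and unbarred letters.

**Example 2** Take the letters $\sigma,a,c,f$, their barred copies, and a ninth letter $d=\bar d$. Put $\mu=cd\bar c$ and $K=\{d,\ cd,\ d\bar c\}$, and let

$$P=\sigma(ca^+)^*\cdot c\,(\lambda+f(a+f)^*),$$
$$X_n=K\cup\{fa^i\mu\bar a^i,\ \ a^{i+1}\mu\bar a^i\bar f\ \mid 1\le i\le n\},\qquad X_*=K\cup fa^+\mu\bar a .$$

The two displayed factors of $P$ are non-null and 2-testable, so $P\in CLT^{\le2}$. Also $P\in Rev(1)$. Indeed, a last letter other than $a$ determines the quotient of a prefix. After $a$ there are two quotients, one whose strings all contain $c$ and one whose strings never do. In $X_n$ and in $X_*$, any two prefixes of length at least 2 have equal or disjoint quotients, so these languages are in $Rev(2)$.

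We claim that $\bigcup_n PX_n\bar P=PX_*\bar P$. A string on either side whose middle factor is not in $K$ has the form $p\mu\bar q$, with $p,q\in P(\lambda+f)a^+$. If $p$ contains no $f$, then $pc\in P$. Otherwise $p\in Pfa^+\subseteq P$. The same holds for $q$. So the string lies in $PK\bar P$ unless both $p$ and $q$ contain $f$. In that case it lies in $Pfa^i\mu\bar a^j\bar f\bar P$ for some $i,j\ge1$. This set is contained in $PX_*\bar P$. It is also contained in $PX_n\bar P$ for $n\ge\min(i,j)$: use the middle factor $fa^i\mu\bar a^i$ if $i\le j$, and $a^{j+1}\mu\bar a^j\bar f$ if $i>j$. This proves the claim.

Finally, for $i>n$, the string $\sigma cfa^i\mu\bar a^i\bar f\bar c\bar\sigma$ is not in $PX_n\bar P$. Its middle factor cannot be in $K$ because $\sigma cfa^ic\notin P$, and no other string of $X_n$ occurs in it. □

**Example 3** Let $Z$ consist of $a^+$, $b^+$, and all strings over $\{a,b,c\}$ that contain $ba$ or $bc$. Let

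$$L_n=\sigma\{a^icb^i\mid1\le i\le n\}^*\ \cdot\ Z\ \cdot\ \{a^{j-1}cb^j\mid 1\le j\le n\}^*\bar\sigma .$$

The outer factors are 0-reversible by Lemma 1(2), and $Z$ is 2-testable. Each string in the two starred sets begins with $a$ or $c$ and ends with $b$. So a string of $L_n$ avoiding $ba$ and $bc$ lies in $\sigma Z\bar\sigma$, in $\sigma a^icb^ib^+\bar\sigma$, or in $\sigma a^+a^{j-1}cb^j\bar\sigma$, with $i,j\le n$. Therefore

$$L_n=\sigma\,\bigl(Z\cup\{a^icb^j\mid 1\le\min(i,j)\le n\}\bigr)\,\bar\sigma .$$

This chain is strictly ascending. Its union is $\sigma\cdot(Z\cup a^+cb^+)\cdot\bar\sigma$, whose middle factor is again 2-testable. □

A class has a *limit point* if it contains languages $L_1\subseteq L_2\subseteq\cdots$ together with their union, and the union differs from every $L_n$. Examples 2 and 3 give the following.

**Lemma 2** Let $k\ge2$ and $|\Sigma|\ge9$. Then $\mathcal C_k(\pi)$ has a limit point for each of the patterns $RRR$, $RRT$, $TRR$, $TRT$ and $RTR$.

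## 3 Covering a Regular Language with Two Factors

Any factorization of a regular language can be *enlarged* to one with regular factors [Con71], but this may destroy reversibility. We show that two reversible factors can be *shrunk* instead.

**Theorem 1** Let $L$ be regular, let $X$ be $k$-reversible, and let $Y$ be $k$-reversible or regular. If $L\subseteq XY$, then $L\subseteq X'Y'$ for some regular $X'\subseteq X$ and $Y'\subseteq Y$ such that $X'$ is $k$-reversible, and $Y'$ is $k$-reversible if $Y$ is.

We fix a nondeterministic finite automaton $G$ for $L$, with no useless states, as follows. On an accepting path for $uv$, the state reached after $u$ records:

- the state of a fixed deterministic automaton for $L$ after $u$;
- the last $k$ letters of $u$ and the first $k$ letters of $v$ (the whole string if it is shorter);
- the quotient $Yv^{-1}$, if $Y$ is regular.

Such a $G$ is the trimmed product of a left-to-right and a right-to-left deterministic automaton. Let $n$ be its number of states.

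The *left graph* has the vertices $(q,u^{-1}X)$, where $u$ leads from an initial state to $q$. It has an edge labelled $a$ from $(q,A)$ to $(q',a^{-1}A)$ for each transition of $G$ from $q$ to $q'$ on $a$. Its *roots* are the vertices $(q,X)$ with $q$ initial. The *right graph* is defined symmetrically. Its vertices are the pairs $(q,Yv^{-1})$, where $v$ leads from $q$ to a final state, and its edges follow the transitions backwards. Both graphs may be infinite, but have finite out-degree. The choice of $G$ gives:

$(*)$ If $(q,A)$ and $(q,A')$ are distinct vertices of the same graph, then $A\cap A'=\emptyset$.

In particular, each graph has at most $n$ vertices $(q,A)$ with $\lambda\in A$. We call them *accepting*.

A *loop* at $q$ is the label of a path in $G$ from $q$ to $q$. The *orbit* of a left vertex $(q,A)$ is the family of all $t^{-1}A$, where $t$ is a loop at $q$. The vertex is *stable* if its orbit is finite and does not contain $\emptyset$. By $(*)$, each loop then acts injectively on the orbit, and so permutes it. Orbits and stability of right vertices are defined symmetrically.

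The next lemma is in the spirit of Neumann's lemma that cosets of infinite index are not needed in a finite cover of a group [Neu54].

**Lemma 3** Suppose an accepting path for $uwv$ is in state $q$ after $u$, and in state $q'$ after $uw$. Then the left vertex $(q,u^{-1}X)$ or the right vertex $(q',Yv^{-1})$ is stable.

**Proof**
Suppose neither is, and put $A=u^{-1}X$. The orbit of $(q,A)$ contains an infinite sequence of pairwise disjoint sets $A_1,A_2,\dots$, namely distinct members if the orbit is infinite, and $\emptyset$ repeated otherwise. Let $t_i$ label a shortest path from $(q,A)$ to $(q,A_i)$. This path repeats no vertex, so at most $n$ prefixes of $t_i$ lie in $A$. Symmetrically, there are loops $s_j$ at $q'$ such that the sets $Y(s_jv)^{-1}$ are pairwise disjoint and at most $n$ suffixes of $s_j$ lie in $Yv^{-1}$.

For $1\le i,j\le h$, the string $ut_iws_jv$ is in $L$, so it equals $xy$ with $x\in X$ and $y\in Y$. There are two cases.

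- *$x$ is a prefix of $ut_i$.* For fixed $i$ there are at most $|u|+n$ such $x$. By disjointness, each serves at most one $j$.
- *$y$ is a suffix of $ws_jv$.* For fixed $j$ there are at most $|wv|+n$ such $y$. Each serves at most one $i$.

Thus $h^2\le h(|uwv|+2n)$ for all $h$, which is impossible. □

Only finitely many right vertices can be reached from a root by a path consisting of stable vertices. Otherwise König's lemma gives an infinite path of distinct stable vertices. It visits some state $q$ infinitely often, so its first vertex over $q$ has an infinite orbit, a contradiction.

Let $\mathcal S(q)$ be the union of the orbits of those of these finitely many vertices that lie over $q$. It is finite, and each loop at $q$ permutes it. A loop $t$ at $q$ is *neutral* if $Bt^{-1}=B$ for all $B\in\mathcal S(q)$.

A left vertex $(q,A)$ is an *exit* if $A=\emptyset$, or if there are infinitely many neutral loops $t$ at $q$ that have pairwise distinct quotients $t^{-1}A$ and have no nonempty prefix in $A$. An exit is never stable. The *left core* consists of the vertices reachable from a root by a path with no exit before its last vertex. Right exits and the right core are defined by exchanging left and right throughout, including in the definition of neutral loops.

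**Lemma 4** Both cores are finite.

**Proof**
Suppose the left core is infinite. By König's lemma there is an infinite path of distinct vertices with no exit. After deleting an initial part, it has no accepting vertex. It visits some state $q$ infinitely often. Let $t_j$ be its label between the first and the $j$-th visit. Infinitely many of these loops, say $t_{j_0},t_{j_1},\dots$, induce the same permutation of $\mathcal S(q)$. Write $t_{j_i}=t_{j_0}t'_i$. Then each $t'_i$ is neutral, and these loops show that the vertex at visit $j_0$ is an exit. This is a contradiction. The right core is treated symmetrically. □

**Proof of Theorem 1**
Let $X'$ consist of those $x\in X$ such that, for every prefix $u$ of $x$, the quotient $u^{-1}X$ occurs in the left core. By Lemma 4, $X'$ is regular. If $u_1vw,u_2vw,u_1vx\in X'$ and $|v|=k$, then $(u_1v)^{-1}X=(u_2v)^{-1}X$, and hence $u_2vx\in X'$. So $X'$ is $k$-reversible. Define $Y'$ symmetrically. It remains to prove $L\subseteq X'Y'$.

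Fix an accepting path for $w\in L$. It assigns a left vertex and a right vertex to each position $0,\dots,|w|$. Let $\beta$ be the first position whose left vertex is an exit, or $|w|$ if there is none. Let $\alpha$ be the last position whose right vertex is an exit, or $0$ if there is none. Lemma 3 gives $\alpha\le\beta$. Write $w=w_1w_2w_3$ with $|w_1|=\alpha$ and $|w_1w_2|=\beta$, and put $A=(w_1w_2)^{-1}X$.

Let $q$ be the state at position $\beta$. We claim that some loop $t$ at $q$ satisfies

$$Y(tw_3)^{-1}=Yw_3^{-1},\quad\text{and no nonempty prefix of } tw_3 \text{ is in } A.\tag{1}$$

If there is no left exit, or if $A=\emptyset$, take $t=\lambda$. Otherwise, Lemma 3 shows that all right vertices at positions $\ge\beta$ are stable, so $Yw_3^{-1}\in\mathcal S(q)$. Every loop $t$ in the definition of an exit therefore satisfies the equation in (1). By $(*)$ their quotients $t^{-1}A$ are pairwise disjoint, so one of these contains no prefix of $w_3$. This proves the claim.

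Symmetrically, there is a loop $s$ at the state of position $\alpha$ with

$$(w_1s)^{-1}X=w_1^{-1}X,\quad\text{and no nonempty suffix of } w_1s \text{ is in } Y(w_2w_3)^{-1}.\tag{2}$$

Now $w_1sw_2tw_3\in L\subseteq XY$. By (1) and (2), no prefix of this string longer than $w_1sw_2$ is in $X$, and no suffix longer than $w_2tw_3$ is in $Y$. So $w_2=xy$ with $w_1sx\in X$ and $ytw_3\in Y$. The two equations then give $w_1x\in X$ and $yw_3\in Y$. Since $\alpha\le|w_1x|\le\beta$, we have $w_1x\in X'$ and $yw_3\in Y'$. □

## 4 Learnability Results

### 4.1 Definitions

A class is *identifiable in the limit from positive data* if some algorithm, given any enumeration of any member $L$, outputs a sequence of representations that is eventually constant and correct for $L$. A class with a limit point is not identifiable, whatever representations are used [BB75, Ang80].

A finite set $S\subseteq L$ is a *characteristic sample* of $L$ for a class $\mathcal C$ if every member of $\mathcal C$ containing $S$ contains $L$.

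### 4.2 Learnability of Two Blocks from Positive Data

**Theorem 2** For any $k$ and $\Sigma$, let $\mathcal C$ be $\mathcal C_k(RR)$, $\mathcal C_k(RT)$ or $\mathcal C_k(TR)$.

**(1)** Every regular language has a characteristic sample for $\mathcal C$.

**(2)** $\mathcal C$ is identifiable in the limit from positive data, with all conjectures in $\mathcal C$.

**Proof**
(1) By reversal, it suffices to treat $RR$ and $RT$. Suppose that a regular language $L$ has no characteristic sample. Then for each $n$ there is a member $X_nY_n$ of $\mathcal C$ that contains all strings of $L$ of length at most $n$, but does not contain $L$.

Passing to a subsequence, we may assume that the membership of each string in $X_n$, and in $Y_n$, is eventually constant. Let $X$ and $Y$ be the limits. Each string has finitely many factorizations, so $L\subseteq XY$. Each instance of the reversibility condition involves four strings, so $X$ is $k$-reversible. In the case $RR$, so is $Y$. In the case $RT$, almost every $Y_n$ contains a suffix of one fixed string of $L$. This leaves finitely many possibilities for $Y_n$, so $Y_n=Y$ for large $n$, and $Y$ is regular.

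Take $X'$ and $Y'$ from Theorem 1. For large $n$, the language $X_n$ contains the finite subset of $X'$ given by Lemma 1(3), and so $X'\subseteq X_n$. Likewise $Y'\subseteq Y_n$, by the same argument or because $Y_n=Y$. Hence $L\subseteq X_nY_n$, a contradiction.

(2) Enumerate $\mathcal C$ effectively by finite automata, as $L_1,L_2,\dots$. After $n$ examples, consider those of $L_1,\dots,L_n$ that contain the examples. Output the first one that is minimal among them under inclusion, or $L_1$ if there is none. Eventually the examples include a characteristic sample of the target, and $n$ exceeds its least index. From then on the target is the only minimal language considered, so that index is always output. □

### 4.3 Classification of the Patterns

**Theorem 3** Let $k\ge2$ and $|\Sigma|\ge9$, and let $\pi$ be a reduced pattern. Then $\mathcal C_k(\pi)$ is identifiable in the limit from positive data if and only if $|\pi|\le2$.

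**Proof**
If $|\pi|\le2$, the class is contained in one of those in Theorem 2. Otherwise $\pi$ begins with one of the five patterns in Lemma 2. □

All factors in Example 2 are non-null. Hence the learnability of $Con(\mathcal C)$ obtained from [KY94, Lemma 6] can fail when finite elasticity is weakened to the existence of characteristic samples.

## 5 Decidability Results

### 5.1 Two Factors

**Theorem 4** Given $k$ and a finite automaton for $L$, it is decidable whether $L\in Rev(k)^2$.

**Proof**
We may assume $L\neq\emptyset$. An *$n$-approximation* is a pair $X,Y$ of sets of strings of length at most $n$ with two properties. Both sets satisfy all instances of the $k$-reversibility condition involving only such strings, and $XY$ agrees with $L$ on such strings. We search in parallel for a factorization of $L$ in $Rev(k)^2$ and for an $n$ with no $n$-approximation. Success of the second search shows $L\notin Rev(k)^2$. If it never succeeds, König's lemma gives $k$-reversible $X,Y$ with $XY=L$. By Theorem 1, the first search then succeeds. □

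### 5.2 A Matching Problem

The middle factor in Example 2 pairs exponents on the left of $\mu$ with exponents on the right. We now isolate the combinatorial problem behind this.

Consider a left copy and a right copy of the vertex set $\{0,\dots,r\}\times\mathbb N$, where $r\ge1$. A vertex $(s,i)$ is *free* if $s=0$, and *pinned* otherwise. For a pinned vertex $(s,i)$, write $(s',i')\preceq(s,i)$ if the two vertices are equal, or if $s'=0$ and $i'<i$.

An *instance* consists of $r$, a modulus $m$, a set $E$ of *edges*, and a set $D$ of *demands*. Edges and demands are pairs $((s,i),(t,j))$ of a left and a right vertex, and both vertices of a demand are pinned. Membership in $E$ and $D$ must depend only on $s$, $t$, and the residues of $i$ and $j$ modulo $m$. An edge $(v,w)$ *covers* a demand $(v',w')$ if $v\preceq v'$ and $w\preceq w'$. A *solution* is a finite matching $M\subseteq E$ that covers every demand.

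**Lemma 5** It is undecidable whether an instance has a solution.

**Proof**
We reduce from the halting problem for two-counter machines started with zero counters, using the prime-power coding of [Min67, Con72].

*The machine as a map.* Let the states be $0,\dots,n-2$, where $n\ge3$. State $0$ is initial and state $n-2$ is halting. Add an extra state $n-1$. A state $q$ and an integer $\nu\ge1$ are coded by the *spot* $x=n(\nu-1)+q$. The counters are the exponents of 2 and 3 in $\nu$.

For $q<n-2$, a step leads to a state $q'\le n-2$ and replaces $\nu$ by $5\gamma\nu$. Here $q'$ and $\gamma\in\{1,2,3,\frac12,\frac13\}$ depend only on $q$ and $\nu\bmod 6$. Call the resulting spot $F(x)$. For $q=n-2$, put $F(x)=x+1$. Spots with $q=n-1$ are *terminal*, and $F$ is undefined on them. The factor 5 ensures that $F(x)>x$ always. A *source* is a spot with $q=0$ and $\nu$ prime to 6. The machine halts if and only if iterating $F$ leads from some source to a terminal spot.

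Divide the domain of $F$ into *branches* $1,\dots,B$. These are the residue classes modulo $6n$ with $q<n-2$, and the class $n-2$ modulo $n$. On each branch, $F$ is affine and increasing. Its image is a full residue class in $\mathbb N$, modulo $30\gamma n$ or $n$.

Two spots are *alike* if they lie in the same branches and the same images of branches, and both or neither are sources. The terminal spots form one class of this relation.

*The instance.* Put $W=B+2$ and $\hat x=Wx+B+1$. On each side, the *slots* of a spot $x$ are the free vertices at the following positions:

- $Wx$, if $x$ is a source;
- $Wx+b$, for each branch $b$ whose image contains $x$;
- $\hat x$, if $F(x)$ is defined.

The last slot is *late*, and the others are *early*. So a slot of $x'$ lies strictly below $\hat x$ if and only if $x'<x$, or $x'=x$ and the slot is early.

For $x$ in branch $b$, define the pinned vertices $u(x)=(2b-1,\hat x)$ and $v(x)=(2b,\widehat{F(x)})$ on each side. Let $e(x)$ denote the early slot at $WF(x)+b$. The demands pair $u(x)$ on either side with $v(x')$ on the other, for all $x,x'$ in the same branch. The edges, always between opposite sides, join:

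- $u(x)$ to any slot of a spot alike to $F(x)$;
- $v(x)$ to any slot of a spot alike to $x$;
- any two slots of terminal spots. Such an edge is called a *cap*.

All moduli above divide $180n$, so $m=W(180n)^2$ is a period of this instance.

*Halting gives a solution.* Let $x_0,\dots,x_T$ be an orbit from a source to a terminal spot. We use the following edges, in both orientations.

- For each non-terminal $x<x_T$ off the orbit, match $u(x)$ to $e(x)$, and $v(x)$ to the late slot of $x$.
- Match $v(x_0)$ to the slot $Wx_0$, and $v(x_t)$ to $e(x_{t-1})$ for $0<t<T$.
- Match $u(x_t)$ to the late slot of $x_{t+1}$ for $t<T-1$. Match $u(x_{T-1})$ to $e(x_{T-1}+n)$, the slot of the next terminal spot $x_T+n$.

Finally, join the two copies of $e(x_{T-1})$ by a cap. Since $x_{T-1}+n>x_T$, no slot is used twice.

Consider the demand between $u(x)$ and $v(x')$. If $x,x'\ge x_T$, the cap covers it. Suppose instead that $\min(x,x')<x_T$. If $x<x'$, the edge at $u(x)$ covers it, and if $x'<x$, the edge at $v(x')$ does. If $x=x'$, then $u(x)$ has an early slot of $F(x)$ or $v(x)$ has an early slot of $x$, and that edge covers it.

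*A solution gives halting.* A solution is finite, so some demand has both vertices unmatched. The solution therefore contains a cap. Let $x^*$ be the least spot at which one of its caps ends. Call the two sides $\epsilon$ and $-\epsilon$. For non-terminal $x$, define two statements.

- $U_\epsilon(x)$: for every $x'\le x$ in the branch of $x$, the vertex $u(x')$ on side $-\epsilon$ is matched to a slot below $\widehat{F(x)}$.
- $V_\epsilon(x)$: for every $x'\le x$ in the branch of $x$, the vertex $v(x')$ on side $-\epsilon$ is matched to a slot below $\hat x$.

**(a)** *If $x<x^*$ is non-terminal, then $U_\epsilon(x)$ or $V_{-\epsilon}(x)$ holds.*

Otherwise let $x_1,x_2\le x$ witness the two failures. The demand between $u(x_1)$ and $v(x_2)$ is not covered by an edge at either of these vertices. No cap covers it, since $x_1<x^*$.

**(b)** *Let $x$ not be a source. If $V_\epsilon(x)$ holds, or if a cap ends at $x$ on side $\epsilon$, then $U_\epsilon(x^-)$ fails for some $x^-$ with $F(x^-)=x$.*

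Let $x$ have $d$ preimages, and let $\ell$ be the number of spots $x'\le x$ alike to $x$. On side $\epsilon$ and below $\hat x$, these spots have $\ell d$ early slots, and also $\ell-1$ late slots if $x$ is non-terminal. If $U_\epsilon$ held for all $d$ preimages, then $\ell d$ of these slots would be matched to $u$-vertices. The statement $V_\epsilon(x)$ requires $\ell$ more, and a cap at a terminal $x$ requires one more. In either case there are too few.

Starting from $x^*$ and applying (b) and (a) alternately, we obtain a decreasing sequence of successive preimages. It can stop only at a source, so the machine halts. □

### 5.3 From Matchings to Concatenations

Fix an instance. We shall represent edges by strings of a middle factor, and let the outer factors extend them to strings representing demands. Concatenation also produces unwanted strings, which we absorb by fixed *masks*. Masking of this kind is familiar from undecidability proofs for equations between languages, such as [KL03].

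Take letters $f_1,\dots,f_r$ and $g_0,\dots,g_r$. A *type* is either the symbol *blank*, or a pair $(x,i)$ of one of these letters and an integer $0\le i<m$. An ordered pair of types is *masked* unless it is

- $((f_s,i),(f_t,j))$ with $((s,i),(t,j))\in D$, or
- $((g_s,i),(g_t,j))$ with $((s,i),(t,j))\notin E$.

Number the masked pairs $1,\dots,N$. The *left letters* are the $f_s$, the $g_s$, and

$$\sigma,\quad a,\quad d_0,\dots,d_r,\quad e_0,\dots,e_N,\quad c_0,\dots,c_N .$$

The *right letters* are their barred copies. There is one further letter $z=\bar z$. Put

$$\mathbf e=e_0\cdots e_N,\qquad \mathbf c=c_0\cdots c_N,\qquad \mu=\mathbf c\bar{\mathbf c},$$
$$\langle0\rangle=a,\qquad \langle s\rangle=\mathbf ef_s\ \ (s\ge1),\qquad [s]=\mathbf eg_s\ \ (s\ge0).$$

A vertex $(s,i)$ will have two names. The name $\langle s\rangle a^i$ is used to cover demands, and $[s]a^i$ is used to test membership in $E$.

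If the $\rho$-th masked pair is $(\tau,\tau')$, its mask is $K_\rho=H_\rho(\tau)\overline{H_\rho(\tau')}$, where

$$H_\rho(\mathit{blank})=c_\rho\cdots c_N,\qquad H_\rho(x,i)=e_\rho\cdots e_N\,x\,a^i(a^m)^*\,\mathbf c .$$

The strings $\langle s\rangle d_s$ and $[s]d_s$, for $0\le s\le r$, are called *tags*. Let $K$ consist of $z$, the tags, their mirror images, and all the masks.

Let $P$ be accepted by the following deterministic automaton. Besides an initial state, it has the states $q_f$, $q_b$, $q(\sigma)$, $q(e_\rho)$ and $q(c_\rho)$, for $0\le\rho\le N$. The final states are $q_f$, $q(\sigma)$, and the $q(e_\rho)$ and $q(c_\rho)$ with $\rho<N$. The transitions are:

- The initial state goes to $q(\sigma)$ on $\sigma$.
- Each final state goes to $q(e_0)$ on $e_0$. Each final state other than $q_f$ goes to $q_b$ on $a$.
- The states $q_f$ and $q_b$ have loops on $a$, and $q_b$ goes to $q(c_0)$ on $c_0$.
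- For $\rho<N$, $q(e_\rho)$ goes to $q(e_{\rho+1})$ on $e_{\rho+1}$, and $q(c_\rho)$ goes to $q(c_{\rho+1})$ on $c_{\rho+1}$.
- The state $q(e_N)$ goes to $q_f$ on each $f_s$.

Note that $P\langle s\rangle a^*\subseteq P$ for $s\ge1$, and that no $g_s$ or $d_s$ occurs in $P$. Every letter except $a$ determines the state it enters, and $q_f$ and $q_b$ accept disjoint languages. Hence $P,\bar P\in Rev(1)$.

For a demand $\delta=((s,i),(t,j))$, put $w_\delta=\langle s\rangle a^i\,\mu\,\overline{\langle t\rangle a^j}$. Define

$$L=P\,\bigl(K\cup\{w_\delta\mid\delta\in D\}\bigr)\,\bar P .$$

Since $D$ is periodic, $L$ is effectively regular. A string in $P\mathbf exa^i$ is said to have type $(x,i\bmod m)$. A string leading to $q_b$ has type *blank*.

**Lemma 6** **(1)** If the types of $w$ and $w'$ form a masked pair, then $w\mu\overline{w'}\in PK\bar P$.

**(2)** Let $w=\sigma\mathbf exa^i$ and $w'=\sigma\mathbf ex'a^j$, where $x,x'$ are among the $f_s$ and $g_s$. If $w\mu\overline{w'}\in PK_\rho\bar P$ for some $\rho$, then the types of $w$ and $w'$ form a masked pair.

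**Proof**
(1) If $w$ has type $\tau$, then $w\mathbf c\in PH_\rho(\tau)$ for every $1\le\rho\le N$, because $q(e_{\rho-1})$ and $q(c_{\rho-1})$ are final. The same holds for $w'$.

(2) Let $(\tau,\tau')$ be the $\rho$-th masked pair. Separating left letters from right letters gives $w\mathbf c\in PH_\rho(\tau)$. Since $w$ does not lead to $q_b$, the type $\tau$ is not *blank*. Comparing suffixes gives $\tau=(x,i\bmod m)$. The same argument applies to $\tau'$. □

For a finite matching $M\subseteq E$, let $X(M)$ consist of $K$ and the *edge strings*

$$\alpha a^i\,\mu\,\overline{\beta a^j},\qquad ((s,i),(t,j))\in M,\quad \alpha\in\{\langle s\rangle,[s]\},\quad\beta\in\{\langle t\rangle,[t]\}.$$

**Lemma 7** We have $X(M)\in Rev(0)$ and $PX(M)\bar P\subseteq L$. If $M$ covers $\delta$, then $Pw_\delta\bar P\subseteq PX(M)\bar P$. In particular, $PX(M)\bar P=L$ when $M$ is a solution.

**Proof**
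We build an automaton with one initial state and one final state. For each $s$, take a sufficiently long chain of states $(s,0),(s,1),\dots$ joined by $a$-transitions. From the initial state, let $\langle s\rangle$ and $[s]$ lead to $(s,0)$, all sharing one path for $\mathbf e$. Let $d_s$ lead from $(s,0)$ to the final state. Add the mirror image of this structure, ending at the final state. Join the two ends of each edge of $M$ by a separate path labelled $\mu$. Finally, add a transition for $z$ and, for each $K_\rho$, a separate path with a cycle of length $m$ for each starred part.

This automaton accepts $X(M)$. The letters leaving its initial state are $z$, $a$, $e_0$, the $\bar d_s$, and one of $e_\rho,c_\rho$ for each $\rho\ge1$. They are distinct, and so are the letters entering the final state. Since $M$ is a matching, no chain state meets two $\mu$-paths. The automaton is thus deterministic in both directions, and Lemma 1(2) applies.

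Next take $p,p'\in P$ and an edge string, and put $w=p\alpha a^i$ and $w'=p'\beta a^j$. The string $w$ has a type. This is clear if $\alpha\neq a$. If $\alpha=a$, then $w$ leads either to $q_b$ or to $q_f$, and in the latter case $w\in P\mathbf ef_{s'}a^*$ for some $s'$. The type involves a letter $g_s$ only if $\alpha=[s]$, and it is then $(g_s,i\bmod m)$. The same holds for $w'$. If the pair of types is masked, Lemma 6(1) gives $w\mu\overline{w'}\in L$. If not, then since $M\subseteq E$, the pair comes from a demand, and $w\mu\overline{w'}\in Pw_\delta\bar P$ for some $\delta\in D$.

Finally, $(s',i')\preceq(s,i)$ implies $P\langle s\rangle a^i\subseteq P\langle s'\rangle a^{i'}$. Together with its mirror image, this proves the assertion on covered demands. □

This already lowers the value of $k$ needed for the pattern $RRR$ in Theorem 3.

**Corollary 1** Over a suitable fixed alphabet, $Rev(1)^3$ is not identifiable in the limit from positive data.

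**Proof**
Let $r=1$ and $m=2$. Allow all edges, and let the demands be the pairs $((1,i),(1,j))$ with $i$ and $j$ odd. The single edge $((0,0),(0,0))$ is a solution, so $L\in Rev(1)^3$.

Let $M_n$ consist of the edges $((1,i),(0,i-1))$ and $((0,i-1),(1,i))$ for odd $i\le n$. It covers the demands with $\min(i,j)\le n$, so the languages $PX(M_n)\bar P$ ascend to $L$. For a demand $\delta$ with $i,j>n$, the string $\sigma w_\delta\bar\sigma$ contains no edge string of $M_n$, and by Lemma 6(2) it is not in $PK\bar P$. So $L$ is a limit point. □

### 5.4 Undecidability for Three or More Factors

To treat all $k$ at once, we add padding. Take new left letters $\diamond$ and $\#$, with their barred copies. Let $pad$ be the substitution that replaces each letter $x$ among $a$, $f_s$, $g_s$ by $x\diamond^*\#$, and $\bar x$ by the mirror image of this set. It fixes all other letters.

An automaton is padded as follows. The transitions labelled $a$, $f_s$ or $g_s$ into a state $q$ are redirected to one new state, which has a $\diamond$-loop and a $\#$-transition to $q$. Right letters are treated in mirror fashion. This preserves determinism in both directions, so $pad(X(M))\in Rev(0)$. In the automaton for $P$ it adds only predecessors of $q_f$ and $q_b$, which again accept disjoint languages. So $pad(P)$ and $pad(\bar P)$ are in $Rev(1)$.

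**Lemma 8** If $pad(L)\in Con(Rev)$, then the instance has a solution.

**Proof**
Let $pad(L)=Y_1\cdots Y_n$ with all $Y_i\in Rev(k)$. Let $\theta$ be the homomorphism obtained from $pad$ by always choosing exactly $k$ copies of $\diamond$ or $\bar\diamond$.

*Step 1: locating the middle factor.* The letter $z$ occurs in $pad(L)$, but at most once in each string. So it occurs in exactly one factor $Y$. Write $pad(L)=UYV$, where $U$ and $V$ are the concatenations of the factors before and after $Y$. Every string contains $\sigma$ exactly once, as its first letter. Hence either $U=\{\lambda\}$, or all strings of $U$ begin with $\sigma$. The symmetric statement holds for $V$. The strings of $V$ can follow $z$, so they contain only right letters.

Suppose $U=\{\lambda\}$. Let $\beta=\bar\sigma$ if $V=\{\lambda\}$, and $\beta=\lambda$ otherwise. Put $w_0=\theta(\sigma\langle1\rangle)$ and $w_1=\theta(\sigma\langle1\rangle a)$. The strings $w_0z\bar\sigma$, $w_1z\bar\sigma$ and $w_1d_0\bar\sigma$ are in $pad(L)$. So $Y$ contains $w_0z\beta$, $w_1z\beta$ and $w_1d_0\beta$. Since $w_0$ and $w_1$ end with the same $k$ letters, $Y$ also contains $w_0d_0\beta$. Thus $\sigma\langle1\rangle d_0\bar\sigma\in L$. This is false, because in $L$ the letter $d_0$ always follows $a$ or $g_0$.

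Hence $U\ne\{\lambda\}$, and symmetrically $V\ne\{\lambda\}$. Factoring $\sigma z\bar\sigma$ gives $\sigma\in U$, $z\in Y$ and $\bar\sigma\in V$. From $UzV\subseteq pad(L)$ we obtain $U\subseteq pad(P)$ and $V\subseteq pad(\bar P)$. In particular, a factorization of $\theta(w)$ in $UYV$ never cuts inside the image of a letter.

Let $U',Y',V'$ be the inverse images of $U,Y,V$ under $\theta$. Then

$$L=U'Y'V',\qquad \sigma\in U'\subseteq P,\qquad\bar\sigma\in V'\subseteq\bar P .$$

The language $Y'$ is regular, and it has the following property and its mirror image.

$(**)$ If $w$ and $w'$ each end with one of the letters $a,f_s,g_s$, then $w^{-1}Y'$ and $w'^{-1}Y'$ are equal or disjoint.

*Step 2: the two names of a vertex are interchangeable.* Let $x$ be a tag ending in $d_s$, and factor $\sigma x\bar\sigma$ in $U'Y'V'$. The middle part $y$ is a nonempty suffix of $x$. Since $\sigma y\bar\sigma\in L$, the string $y$ ends with a tag. Neither of the two tags ending in $d_s$ is a suffix of the other, so $y=x$. Thus $Y'$ contains all tags, and $(**)$ gives $\langle s\rangle^{-1}Y'=[s]^{-1}Y'$. The mirror statement holds as well.

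*Step 3: the matching.* Let

$$M=\{((s,i),(t,j))\ \mid\ [s]a^i\,\mu\,\overline{[t]a^j}\in Y'\}.$$

For such a pair, the string $\sigma[s]a^i\mu\overline{[t]a^j}\bar\sigma$ is in $L$. It contains no $z$ and no $d$- or $f$-letter, barred or not, so it lies in some $PK_\rho\bar P$. By Lemma 6(2), the pair belongs to $E$.

The quotients $([s]a^i)^{-1}Y'$ of distinct vertices are disjoint. Indeed, suppose that those of $(s,i)$ and $(s',i')$ meet, where $i\ge i'$. Then the quotients by $[s]a^{i-i'}$ and by $[s']$ meet, and so they are equal by $(**)$. By Step 2, $\sigma[s]a^{i-i'}d_{s'}\bar\sigma\in L$. This string consists of a string of $P$, a tag, and $\bar\sigma$. Since $g_s$ does not occur in $P$, it lies in the tag, which forces $s=s'$ and $i=i'$.

This disjointness and its mirror image show that $M$ is a matching. A regular language has finitely many quotients, so $M$ is finite.

*Step 4: covering.* Let $\delta=((s,i),(t,j))\in D$, and factor $\sigma w_\delta\bar\sigma=uyv$ in $U'Y'V'$. Then also $\sigma yv\in L$. Since $u\in P$, it is one of the strings

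$$\sigma,\qquad \sigma e_0\cdots e_{\rho-1}\ \ (1\le\rho\le N),\qquad \sigma\langle s\rangle a^{l}\ \ (0\le l\le i).$$

Suppose $u=\sigma e_0\cdots e_{\rho-1}$. Then $\sigma yv$ begins with $\sigma e_\rho$, so its only prefix in $P$ is $\sigma$. Hence $yv\in K_\rho\bar P$, and $uyv\in PK_\rho\bar P$. By Lemma 6(2), this contradicts $\delta\in D$.

Suppose $u=\sigma\langle s\rangle a^i$. Then $\sigma yv$ begins with $\sigma c_0$, and again its only prefix in $P$ is $\sigma$. But no middle string in the definition of $L$ begins with $c_0$, a contradiction.

In the remaining cases, $yv$ begins with $\langle s'\rangle a^{i'}\mu$ for some $(s',i')\preceq(s,i)$. The symmetric argument for $v$ gives $y=\langle s'\rangle a^{i'}\mu\overline{\langle t'\rangle a^{j'}}$ with $(t',j')\preceq(t,j)$. By Step 2, the pair $((s',i'),(t',j'))$ is in $M$, and it covers $\delta$. □

**Theorem 5** **(1)** Let $\mathcal C\subseteq Con(Rev)$ be any class containing all concatenations of three non-null members of $Rev(1)$. It is undecidable whether a given finite automaton, over an alphabet given with it, accepts a member of $\mathcal C$. This applies to $Rev(k)^n$ and $Con(Rev(k))$ for all $k\ge1$ and $n\ge3$.

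**(2)** For $Rev^n$ with $n\ge3$, and for $Con(Rev)$, the problem is undecidable over the alphabet $\{0,1\}$.

**Proof**
(1) If the instance has a solution $M$, then $pad(L)=pad(P)\,pad(X(M))\,pad(\bar P)\in\mathcal C$ by Lemma 7. If it has none, then $pad(L)\notin\mathcal C$ by Lemma 8. Lemma 5 completes the proof.

(2) Code each letter $x$ by $\chi(x)=b_xb_x$, where the $b_x$ are distinct binary strings of a common length $\ell$. If $X\in Rev(1)$, then $\chi(X)\in Rev(4\ell)$. Indeed, two prefixes with a common continuation have congruent lengths modulo $2\ell$. If they share their last $4\ell$ letters, they therefore share their last complete code word and everything after it. So a solution gives $\chi(pad(L))\in Rev^3$.

Conversely, let $\chi(pad(L))=Y_1\cdots Y_n$ with all $Y_i\in Rev$. All strings of $Y_1\cdots Y_i$ have the same length $\phi_i$ modulo $2\ell$, where $0\le\phi_i<2\ell$. So the $i$-th cut always falls at the same place in a code word.

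- If $\phi_i<\ell$, the part after the cut determines the code word. Fixing one string of $Y_{i+1}\cdots Y_n$ shows that the part before the cut is always the same. Move the cut to the left over this part.
- If $\phi_i\ge\ell$, then symmetrically the part after the cut is always the same. Move the cut to the right over it.

These moves preserve the order of the cuts, and give a factorization into sets of strings of whole code words. Each new factor arises from an old one by attaching fixed strings and taking quotients by fixed strings. These operations preserve membership in $Rev$, and so does decoding by $\chi^{-1}$. Hence $pad(L)\in Con(Rev)$, and Lemma 8 applies. □

## 6 Concluding Remarks

Concatenation preserves the learnability of non-null locally testable languages of bounded order, however many factors are used [KY94]. With reversible factors, we have found a threshold between two and three. Two reversible factors covering a regular language can always be reduced to finitely many states, which gives both learnability and decidability. With three factors, the middle one can hold an arbitrarily large matching, and both properties fail for $k\ge1$ over suitable alphabets.

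Several questions remain. Theorems 2 and 4 are proved by compactness, and we claim no bound on sample size or running time. The negative results assume $k\ge1$ or $k\ge2$, so the threshold for zero-reversible factors is not determined here. Theorem 5 also leaves open the case in which both $k$ and the alphabet are fixed.
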